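# Noise-Contrastive Estimation for Misspecified Multivariate Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation (NCE) trains a multivariate point process without integrating its intensities. Its optimality theorem, due to Mei, Wan and Eisner, assumes that the true process belongs to the model family. We remove this assumption. Our method compares models in pairs, through a bounded function of their NCE scores on each whole stream. Once the noise covers the models, it comes within a universal constant factor of the best model in Hellinger distance, for any data distribution, horizon and number of event types. For finite families we prove a finite-sample bound, and we show that no method with the same budget of intensity evaluations can improve any of its terms by more than a constant. In regular well-specified models, our estimate equals the NCE estimate with probability tending to one.

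## 1 Introduction

The likelihood of a point process contains an integral over time and a sum over event types, and both can be expensive. Mei et al. (2020) showed that one can instead train the model to tell observed events from noise events. Their optimality theorem says that this recovers the true process, provided that the model family contains it.

In applications the family is only an approximation, and we would like to do nearly as well as its best member. NCE gives no such guarantee: its error can exceed the best error by a factor that grows with the length of the stream. The ρ-estimators of Baraud and Birgé (2018) achieve a constant factor, but they need exact likelihoods, and hence the integral that NCE was designed to avoid.

We show that the constant factor can be achieved from NCE scores alone. We also determine, up to universal constants, the best possible trade-off among misspecification, noise quality, sample size and the number of intensity evaluations. To our knowledge, neither result was known for any method that avoids the intensity integral. Section 4 discusses the closest earlier work.

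## 2 Preliminaries

### 2.1 Event Streams and Multivariate Point Processes

An **event stream** $x$ is a finite set of events $(t,k)$, with distinct times $t\in[0,T)$ and types $k\in\{1,\dots,K\}$. For a function $f_k(t\mid x_{[0,t)})$ of type, time and history, write

$$\langle f\rangle_t=\int_0^t\sum_{k=1}^K f_k(s\mid x_{[0,s)})\,ds,\qquad \langle f\rangle=\langle f\rangle_T .$$

We write $\prod_x f$ for the product of $f$ over the events of $x$. An **intensity** is a measurable function $\lambda\ge0$ of this kind with $\langle\lambda\rangle<\infty$ on every stream. We do not assume continuity.

The process with intensity $\lambda$ has density

$$p_\lambda(x)=e^{-\langle\lambda\rangle}\prod_x\lambda \tag{1}$$

with respect to Lebesgue measure on ordered times and counting measure on types. We use the standard fact that $\int p_\lambda$ is the probability that the process has finitely many events. In particular,

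$$\int p_\lambda\le1\quad\text{for every intensity }\lambda. \tag{2}$$

We call $\lambda$ **non-explosive** if equality holds. A model family consists of non-explosive intensities $\lambda^\theta$, $\theta\in\Theta$, with laws $p_\theta$.

The data distribution $p^*$ is *any* distribution on streams. It need not have an intensity. We measure error by the Hellinger distance between laws of whole streams:

$$h^2(p,p')=\tfrac12\int(\sqrt p-\sqrt{p'})^2,\qquad \varepsilon=\inf_{\theta}h(p^*,p_\theta).$$

### 2.2 Noise-Contrastive Estimation: Usefulness and Difficulties

The user chooses a noise intensity $\lambda^{\mathrm q}$. Our only standing assumption concerns this choice.

**Assumption 1 (Noise).** *We have $\lambda^{\mathrm q}>0$ wherever some $\lambda^\theta>0$. Also, $\sum_k\lambda^{\mathrm q}_k$ is at most a constant times one plus the number of past events.*

NCE itself needs some support condition, since it learns nothing where there is no noise. The growth condition serves only to make every intensity below a multiple of $\lambda^{\mathrm q}$ non-explosive, by comparison with a linear birth process. Its constant enters none of our bounds.

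Fix a noise ratio $M>0$ and let $\nu=M\lambda^{\mathrm q}$. Given an observed stream $x$, the **noise stream** $y$ is a Poisson process with intensity $\nu_k(t\mid x_{[0,t)})$. Evaluating all intensities on the history of $x$, and reading $0/0$ as $0$, set

$$\ell_\lambda(x,y)=\prod_x\frac{\lambda}{\lambda+\nu}\ \prod_y\frac{\nu}{\lambda+\nu},\qquad L(\theta)=\log\ell_{\lambda^\theta}(x,y). \tag{3}$$

Let $\mathbb E_p$ denote expectation over $x\sim p$ and its noise stream, and let $\mathbb E_*=\mathbb E_{p^*}$. Up to a term free of $\theta$, the NCE objective is $J_{\rm NC}(\theta)=\mathbb E_*L(\theta)$. Theorem 1 of Mei et al. (2020) assumes that the intensities are Riemann integrable and that $p^*$ is in the family. It concludes that the maximizers are exactly the $\theta$ with $p_\theta=p^*$.

This conclusion is fragile. Take $K=1$, $\lambda^{\mathrm q}\equiv2$, any $M\ge1$, and $\gamma\le1/2$.

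- The truth has rate 1, except that an event in $[0,\gamma)$ raises the rate on $[1,T)$ to 2.
- Model $\theta$ always has rate 1, so $h^2(p^*,p_\theta)\le\gamma$.
- Model $\theta'$ agrees with the truth except for having rate 2 on $[1/2,1)$, so $h^2(p^*,p_{\theta'})>0.04$.

Relative to the truth, $\theta$ loses an amount of order $\gamma T$ in the NCE objective, while $\theta'$ loses an amount of order 1. With $\gamma=c/T$ for a large constant $c$, NCE prefers $\theta'$. Its squared error is then at least a constant times $T\varepsilon^2$, however large $M$ is. Rohatgi et al. (2025) studied the same amplification for the log loss in discrete time.

## 3 Applying Pairwise Comparison in Continuous Time

In the example, a few streams have too much influence. We therefore limit each *stream* to a bounded vote. For two intensities, define

$$\psi(\lambda,\lambda')=\frac{\sqrt{\ell_{\lambda'}}-\sqrt{\ell_\lambda}}{\sqrt{\ell_{\lambda'}}+\sqrt{\ell_\lambda}}\in[-1,1]. \tag{4}$$

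The vote is antisymmetric and is positive when $\lambda'$ has the higher score. For two models we write $\psi(\theta,\theta')$, which equals $\tanh\big((L(\theta')-L(\theta))/4\big)$ when the scores are finite. Our **pairwise objective** is the expected vote for $\theta$ against its strongest rival:

$$J_{\rm PW}(\theta)=\inf_{\theta'\in\Theta}\mathbb E_*\,\psi(\theta',\theta)\ \le\ 0. \tag{5}$$

The bounded transform and the max–min form are those of Baraud and Birgé (2018). In their work the inputs are the densities of the competing laws. Our input $\ell_\lambda$ is only a partial likelihood in the sense of Cox (1975). It omits a factor that depends on the model and contains the whole integral.

### 3.1 Efficient Allocation of Noise Events

**How to handle uncovered intensities.** Call an intensity **$r$-covered** if it is at most $r\lambda^{\mathrm q}$. Let $p_\theta^r$ be the law with the clipped intensity $\min(\lambda^\theta,r\lambda^{\mathrm q})$, and define

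$$\varepsilon_r=\inf_\theta h(p^*,p^r_\theta),\qquad \tau_r=\inf\{h(p^*,p_\lambda):\lambda\text{ is $r$-covered}\}.$$

The quantity $\tau_r$ measures how much of the truth the noise fails to cover. If $p^*$ has an intensity $\lambda^*$, then $\tau_r^2$ is at most the probability that $\lambda^*>r\lambda^{\mathrm q}$ at some observed event (Lemma 2). Let $J^r_{\rm PW}$ denote the objective (5) for the clipped family, with $\nu=r\lambda^{\mathrm q}$.

**How to spend the noise.** If $M<r$, we can use noise ratio $r$ on a fraction $M/r$ of the streams and skip the rest. This estimates $J^r_{\rm PW}$ at average noise ratio $M$.

More generally, take $N$ independent streams and a finite $\Theta$. Choose ratios $m_1\ge\dots\ge m_N\ge0$ with average at most $M$, and give stream $i$ independent noise with $\nu=m_i\lambda^{\mathrm q}$. Choose also a nonempty set $\mathcal N\subseteq\{n:m_n>0\}$.

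A **candidate** is a pair $a=(\theta,n_a)\in\Theta\times\mathcal N$. It stands for the law $p_a=p_\theta^{m_{n_a}}$ and its clipped intensity. Two candidates are compared on the first $n=\min(n_a,n_b)$ streams, where the noise dominates both:

$$\Psi(a,b)=\frac1n\sum_{i=1}^n\psi_i(a,b).$$

For $\delta\in(0,1)$, put $D=\log(|\Theta||\mathcal N|/\delta)$ and $\operatorname{pen}(a)=8D/n_a$. Our estimate is $\hat p=p_{\hat a}$, where $\hat a$ maximizes

$$\widehat J(a)=\min_b\,[\Psi(b,a)+\operatorname{pen}(b)]-\operatorname{pen}(a). \tag{6}$$

We use two allocations.

- The **concentrated allocation** at level $r$ takes $n=\lfloor N\min(1,M/r)\rfloor$ and $\mathcal N=\{n\}$. It sets $m_i=r$ for $i\le n$ and $m_i=0$ otherwise. If $n=0$, we return any model.
- The **harmonic allocation** needs no choice of $r$. It takes $\mathcal N=\{1,\dots,N\}$ and $m_i=MN/(iH_N)$, where $H_N=\sum_{i\le N}1/i$.

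### 3.2 Computational Cost Analysis

Either allocation draws at most $MN\,\mathbb E_*\langle\lambda^{\mathrm q}\rangle$ noise events in expectation, which is the number that NCE draws. Model intensities are evaluated only at observed events and noise events. All clipped scores and votes are computed from these values.

Our measure of cost is thus the number of intensity evaluations. We do not claim that the max–min problem is easy to solve over a large family.

### 3.3 Theoretical Guarantees: Optimality, Consistency and Efficiency

Call $\hat\theta$ a **$\xi$-maximizer** of an objective if its value is within $\xi\ge0$ of the supremum.

**Theorem 1 (Optimality).** *Under Assumption 1, let $p^*$ be any distribution on streams and let $\Theta$ be any family.*

*(a) If $p^*$ is in the family, then for every $M>0$, $\theta$ maximizes $J_{\rm PW}$ if and only if $p_\theta=p^*$.*

*(b) If all models are $r$-covered, then every $\xi$-maximizer of $J_{\rm PW}$ satisfies*
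$$h(p^*,p_{\hat\theta})\le\sqrt{1+r/M}\,\big(25\,\varepsilon+5\sqrt\xi\big).$$

*(c) For every $r>0$, every $\xi$-maximizer of $J^r_{\rm PW}$ satisfies*
$$h(p^*,p^r_{\hat\theta})\le35\,\varepsilon_r+8\sqrt\xi .$$
*If all models are $r$-covered, then $p^r_{\hat\theta}=p_{\hat\theta}$ and $\varepsilon_r=\varepsilon$. In general, $\varepsilon_r\le7\varepsilon+8\tau_r$ and $\limsup_{r\to\infty}\varepsilon_r\le\varepsilon$.*

Part (a) retains the guarantee of Mei et al. (2020), without their continuity assumption. Parts (b) and (c) also drop their existence assumption, and the constants depend on neither $T$ nor $K$. The order $\sqrt{1+r/M}$ in (b) is sharp for that objective (Appendix B.2). Concentrating the noise removes it.

The proof rests on one observation. Under $p_\lambda$, the ratio $\ell_{\lambda'}/\ell_\lambda$ behaves as the likelihood ratio of an auxiliary process. That process keeps the combined rate of observed and noise events, but labels them according to $\lambda'$. It follows that the mean vote controls both its own second moment and $h^2(p_\lambda,p_{\lambda'})$. Since the vote is bounded, this control survives a small change in the data distribution. Appendices B.1 and B.2 give the full proof.

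The next theorem makes consistency quantitative. In Theorems 2 and 3, $c$ and $C$ are universal positive constants.

**Theorem 2 (Consistency with rates).** *Under Assumption 1, let $p^*$ be arbitrary and let $\Theta$ be finite. For any allocation, with probability at least $1-\delta$,*
$$h(p^*,\hat p)\le\min_{n\in\mathcal N}\Big\{60\,\varepsilon_{m_n}+70\sqrt{D/n}\Big\}. \tag{7}$$
*For the concentrated allocation at level $r$,*
$$\mathbb E\,h^2(p^*,\hat p)\le C\Big[\varepsilon^2+\tau_r^2+\Big(1+\frac rM\Big)\frac{\log(2|\Theta|)}N\Big]. \tag{8}$$
*For the harmonic allocation and $\delta\le1/2$, with probability at least $1-\delta$,*
$$h^2(p^*,\hat p)\le C\inf_{r>0}\Big[\varepsilon^2+\tau_r^2+\Big(1+\frac{rH_N}M\Big)\frac{\log(N|\Theta|/\delta)}N\Big]. \tag{9}$$

An infinite family can be replaced by a finite Hellinger $\gamma$-net, when one exists. This increases $\varepsilon$ by at most $\gamma$. No bracketing condition or lower bound on the intensities is needed.

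We now show that (8) is optimal. Let $T=1$ and $\lambda^{\mathrm q}_k\equiv\Lambda/K$, so that NCE draws $MN\Lambda$ noise events on average. A **probe** at a type, time and history returns the intensities of all models there. A **procedure with budget $M$** may be randomized, and works as follows.

1. It sees $N$ streams, and learns about the family only through probes.
2. Probes at observed events are free. It may choose other probes adaptively, provided that their expected number is at most $MN\Lambda$ for every family and every $p^*$.
3. It then names one model, receives that model's entire intensity function, and outputs any distribution.

Our method is such a procedure. Let $\mathcal R$ be the infimum, over these procedures, of the worst-case value of $\mathbb E\,h^2(p^*,\hat p)$. The worst case is over all $K$, all families with $|\Theta|=S$, and all $p^*$ with $\varepsilon\le\varepsilon_0$ and $\tau_r\le\tau_0$.

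**Theorem 3 (Minimax risk).** *For all $N\ge1$, $M>0$, $r\ge1$, $\Lambda\ge1$, $S\ge4$ and $\varepsilon_0,\tau_0\in[0,1]$, we have $c\Delta\le\mathcal R\le C\Delta$, where*
$$\Delta=\min\Big\{1,\ \varepsilon_0^2+\tau_0^2+\Big(1+\frac rM\Big)\frac{\log S}N\Big\}.$$

Finally, pairwise comparison costs no asymptotic efficiency relative to NCE. In a regular well-specified model, with the same noise and no clipping, the two estimates are *equal* with probability tending to one. This is Theorem 4, which is stated with its assumptions in Appendix B.5.

## 4 Related Work

NCE is due to Gutmann and Hyvärinen (2010). Baddeley et al. (2014) used a logistic objective of the form (3) for spatial Gibbs processes, and Mei et al. (2020) developed it for event streams. Uehara et al. (2018) studied the asymptotic variance and influence function of NCE, and Chehab et al. (2023) optimized its noise in well-specified models. Ryu et al. (2024) gave finite-sample bounds for bounded exponential families. Score matching is another way to avoid the integral (Cao et al., 2024). These works do not give a constant-factor guarantee for an arbitrary law of streams.

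Our closest predecessor is ρ-estimation (Baraud et al., 2017; Baraud and Birgé, 2018). We take from it the transform (4), the penalized max–min rule, and the idea that such a rule agrees with its unbounded counterpart in regular models. Related tests estimate the intensities of Poisson and counting processes (Birgé, 2007; Baraud, 2011; Sart, 2015). They use integrals of the candidate intensities and measure error between intensities. The recent oracle inequality of Yara and Terada (2026), for Poisson processes with covariates, requires the comparison intensity to dominate the truth up to a constant.

In discrete time, Rohatgi et al. (2025) showed that next-token objectives suffer an approximation factor linear in the horizon, whereas ρ-estimation with exact sequence likelihoods achieves a constant. Theorems 1 and 2 achieve a constant with no likelihood evaluations, and Theorem 3 identifies the price of doing without them.

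Lemma 1 below concerns the classical Hellinger process (Jacod and Shiryaev, 2003). It is a truncated, continuous-time relative of the chain rule of Jayram (2009). We prove it for completeness and claim no novelty for it.

## 5 Conclusion

We have extended the optimality guarantee for noise-contrastive training of point processes to arbitrary data distributions. The method uses no more intensity evaluations than NCE, and for finite families its risk is minimax optimal up to universal constants. We have not optimized those constants. We also do not know whether the logarithmic cost of adapting to $r$ in (9) is necessary.

# Appendices

## A Proof Details for the Hellinger Distance

**Lemma 1.** *Let $\lambda,\lambda'$ be non-explosive with laws $p,p'$. Put $B_t=\frac12\langle(\sqrt\lambda-\sqrt{\lambda'})^2\rangle_t$ and $B=B_T$. Then*
$$\tfrac13\,\mathbb E_p[1-e^{-B}]\le h^2(p,p')\le\tfrac{25}2\,\mathbb E_p[1-e^{-B}].$$

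*Proof.* By (1), the intensity $\sqrt{\lambda\lambda'}$ has density $p^\circ=\sqrt{pp'}\,e^B$. Hence $\sqrt{pp'}=(p^\circ\cdot p'\cdot pe^{-B})^{1/3}$. Hölder's inequality and (2) give
$$\mathbb E_pe^{-B}\ge(1-h^2(p,p'))^3\ge1-3h^2(p,p').$$
This is the first inequality.

For the second, let $b_0=\log(5/4)$ and $V=e^{\min(B,b_0)}-1\in[0,1/4]$. Multiply each of $\lambda,\lambda',\sqrt{\lambda\lambda'}$ by $\mathbf 1\{B_t<b_0\}$, and call the resulting densities $f,f',f^\circ$. Then $f$ and $f'$ are the laws, under $p$ and $p'$, of the stream cut when $B_t$ reaches $b_0$. Cutting does not change $V$. By (1),
$$f^\circ=\sqrt{ff'}\,(1+V).$$

We first check that $\int f^\circ=1$. Switch the three intensities off after the $j$-th event as well. All three then define probability laws, and the third density is at most $5/4$ times the geometric mean of the other two. By Cauchy–Schwarz, the third process reaches $j$ events with probability at most $\frac54\,p(|x|\ge j)^{1/2}$. This tends to zero as $j\to\infty$, so $\int f^\circ=1$.

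Put $s=h(f,f')$ and $v=\mathbb E_pV=\int fV$. Using $\int f^\circ=1$, Cauchy–Schwarz and $V^2\le V/4$, we get
$$s^2=\int\sqrt{ff'}\,V\le v+\int\sqrt f\,V\,\big|\sqrt{f'}-\sqrt f\big|\le v+s\sqrt{v/2}\le\tfrac32v+\tfrac14s^2 .$$
Thus $s^2\le2v$.

On $\{B<b_0\}$ we have $ff'=pp'$, and elsewhere $V=1/4$. Therefore
$$h^2(p,p')\le1-\int_{B<b_0}\sqrt{ff'}=s^2+\int_{B\ge b_0}\sqrt{ff'}\le5s^2\le10v.$$
Finally, $V\le\frac54(1-e^{-B})$. ∎

**Lemma 2.** *We have $\varepsilon_r\le7\varepsilon+8\tau_r$ and $\limsup_{r\to\infty}\varepsilon_r\le\varepsilon$. Moreover, if $\lambda$ is non-explosive with law $p$, and $p^r$ is its clipped law, then*
$$h^2(p,p^r)\le p(\lambda>r\lambda^{\mathrm q}\text{ at some event}). \tag{10}$$

*Proof.* Let $\bar\lambda$ be $r$-covered, with law $\bar p$. Clipping moves $\sqrt{\lambda^\theta}$ pointwise no farther from $\sqrt{\bar\lambda}$. The two sides of Lemma 1 therefore give
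$$h^2(\bar p,p_\theta^r)\le\tfrac{75}2\,h^2(\bar p,p_\theta).$$
By the triangle inequality, $h(p^*,p_\theta^r)\le7h(p^*,p_\theta)+8h(p^*,\bar p)$. Taking infima proves the first claim.

If $\lambda\le r\lambda^{\mathrm q}$ at every event of $x$, then $p^r(x)\ge p(x)$ by (1). So $\int\sqrt{pp^r}$ is at least the $p$-probability of such streams, which proves (10).

Now take $\lambda=\lambda^\theta$. Almost surely there are finitely many events, and $\lambda^{\mathrm q}>0$ at each of them by Assumption 1. The right side of (10) thus tends to zero as $r\to\infty$. This holds for every $\theta$, which proves the second claim. ∎

## B Pairwise NCE Details

### B.1 Derivation Details

In this subsection, $\lambda$ and $\lambda'$ are non-explosive, with laws $p$ and $p'$, and both vanish wherever $\nu$ does. Write $\psi=\psi(\lambda,\lambda')$ and $g=-\mathbb E_p\psi$.

**Lemma 3.**

*(i) $\mathbb E_p\psi^2\le\frac43g$. In particular, $g\ge0$.*

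*(ii) If $g=0$, then $p=p'$.*

*(iii) If $\lambda'\le R\nu$, then $h^2(p,p')\le25(1+R)\,g$.*

*Proof.* Points where $\nu=0$ carry no intensity and can be ignored. Put
$$\pi=\frac{\lambda}{\lambda+\nu},\qquad\pi'=\frac{\lambda'}{\lambda'+\nu}.$$
Under $p$, the pair $(x,y)$ is a point process with $2K$ types and intensities $(\lambda,\nu)$. Its density is
$$F=e^{-\langle\lambda+\nu\rangle}\,\ell_\lambda\prod_{x\cup y}(\lambda+\nu).$$
In particular $\ell_\lambda>0$ almost surely. Let $Y=\sqrt{\ell_{\lambda'}/\ell_\lambda}$, so that $\psi=(Y-1)/(Y+1)$. Define
$$A=\Big\langle(\lambda+\nu)\Big(1-\sqrt{\pi\pi'}-\sqrt{(1-\pi)(1-\pi')}\Big)\Big\rangle .$$

On $\{F>0\}$, the function $FY^2$ is the density (1) of the $2K$-type intensity
$$(\lambda+\nu)\,\big(\pi',\ 1-\pi'\big).$$
On the same set, $FYe^A$ is the density of
$$(\lambda+\nu)\,\Big(\sqrt{\pi\pi'},\ \sqrt{(1-\pi)(1-\pi')}\Big).$$
Applying (2) to both gives
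$$\mathbb E_pY^2\le1,\qquad\mathbb E_p[Ye^A]\le1. \tag{11}$$

For $\psi\in[-1,1)$ we have
$$Y^2-1=\frac{4\psi}{(1-\psi)^2}=4\psi+4\psi^2\frac{2-\psi}{(1-\psi)^2}\ge4\psi+3\psi^2 .$$
Taking expectations and using (11) proves (i).

Next, $-\psi=1-2Y/(1+Y)\ge1-\sqrt Y$. By Cauchy–Schwarz and (11), $\mathbb E_p\sqrt Y\le(\mathbb E_pe^{-A})^{1/2}$. Hence
$$g\ge1-(\mathbb E_pe^{-A})^{1/2}\ge\tfrac12\,\mathbb E_p[1-e^{-A}]. \tag{12}$$

To bound $A$, write $\pi=\sin^2\phi$ and $\pi'=\sin^2\phi'$, with angles in $[0,\frac{\pi}{2}]$ (the first quadrant). The integrand of $A$ is
$$(\lambda+\nu)\big(1-\cos(\phi-\phi')\big)\ge\frac{\lambda+\nu}2\sin^2(\phi-\phi')=\frac{\nu}{\lambda'+\nu}\cdot\frac{(\sqrt\lambda-\sqrt{\lambda'})^2}2. \tag{13}$$

If $g=0$, then (12) and (13) force $B=0$ almost surely under $p$. Lemma 1 then gives (ii).

If $\lambda'\le R\nu$, then $A\ge B/(1+R)$. By concavity, $1-e^{-A}\ge(1-e^{-B})/(1+R)$. Combining this with (12) and Lemma 1 gives (iii). ∎

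We now pass from $p$ to an arbitrary data distribution.

**Lemma 4.** *Let $\eta=h(p^*,p)$. Then*
$$\mathbb E_*\psi\le\tfrac{14}3\eta^2-\Big(\sqrt g-\sqrt{8/3}\,\eta\Big)^2, \tag{14}$$
$$\mathbb E_*e^{\psi/8}\le\exp\big((11\eta^2-g/3)/8\big). \tag{15}$$

*Proof.* The conditional law of $y$ given $x$ is the same under $p^*$ and $p$. The two joint laws are therefore at Hellinger distance $\eta$. Let $F^*$ and $F$ be their densities with respect to a common dominating measure. Then
$$F^*-F=(\sqrt{F^*}-\sqrt F)^2+2\sqrt F\,(\sqrt{F^*}-\sqrt F).$$
Multiply by $\psi$ and integrate. Since $|\psi|\le1$, Cauchy–Schwarz and Lemma 3(i) give
$$\mathbb E_*\psi\le-g+2\eta^2+2\sqrt{8/3}\,\eta\sqrt g .$$
This is (14).

The last term is at most $g/3+8\eta^2$, so $\mathbb E_*\psi\le10\eta^2-\frac23g$. Also $F^*\le2F+2(\sqrt{F^*}-\sqrt F)^2$, so $\mathbb E_*\psi^2\le\frac83g+4\eta^2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
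$$\mathbb E_*e^{\psi/8}\le1+\tfrac18\big(\tfrac{21}2\eta^2-\tfrac13g\big).$$
This implies (15). ∎

### B.2 Optimality Proof Details

*Proof of Theorem 1.* Write $g(\theta,\theta')=-\mathbb E_{p_\theta}\psi(\theta,\theta')$.

(a) If $p_\theta=p^*$, then $\mathbb E_*\psi(\theta',\theta)=g(\theta,\theta')\ge0$ for all $\theta'$. So $J_{\rm PW}(\theta)=0$, the largest possible value.

Conversely, let $\theta$ be a maximizer and let $p_{\theta^*}=p^*$. Then $0=J_{\rm PW}(\theta)\le-g(\theta^*,\theta)$. Parts (i) and (ii) of Lemma 3 give $p_\theta=p^*$.

(b) Fix any $\theta$ and put $\eta=h(p^*,p_\theta)$. By (14) and antisymmetry, $J_{\rm PW}(\theta)\ge-\frac{14}3\eta^2$. With $g=g(\theta,\hat\theta)$, a second use of (14) gives
$$-\tfrac{14}3\eta^2-\xi\le J_{\rm PW}(\hat\theta)\le\mathbb E_*\psi(\theta,\hat\theta)\le\tfrac{14}3\eta^2-\Big(\sqrt g-\sqrt{8/3}\,\eta\Big)^2.$$
Since $\sqrt{8/3}+\sqrt{28/3}<4.7$, we get $\sqrt g\le4.7\eta+\sqrt\xi$. Lemma 3(iii), with $R=r/M$, now yields
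$$h(p^*,p_{\hat\theta})\le\eta+5\sqrt{1+R}\,\big(4.7\eta+\sqrt\xi\big). \tag{16}$$
Taking the infimum over $\theta$ proves (b).

(c) Apply (16) to the clipped family with $R=1$, noting that $1+23.5\sqrt2<35$ and $5\sqrt2<8$. Clipping does not change a covered model. The remaining claims are in Lemma 2. ∎

**Sharpness of (b).** Take $K=T=r=1$, $\lambda^{\mathrm q}\equiv1$, a small $M$, and the two models $\lambda\equiv1/2$ and $\lambda'\equiv1$. If there is no noise event, then $\psi(\lambda,\lambda')\ge0$. Hence $\mathbb E_{p_\lambda}\psi\ge-M$.

For fixed $y$, the vote tends to 1 as $|x|\to\infty$. So there is a stream $x_0$ whose expected vote is at least $1/2$. Let $p^*$ return $x_0$ with probability $3M$ and otherwise follow $p_\lambda$. Then $\mathbb E_*\psi>0$, so $\lambda'$ is the unique maximizer. Its error stays bounded away from zero as $M\to0$, while $\varepsilon\le\sqrt{3M}$.

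### B.3 Consistency Proof Details

*Proof of Theorem 2.* Fix a candidate $a$ that attains the right side of (7), and put $\eta=h(p^*,p_a)$. This choice does not depend on the data.

Let $b$ be any candidate and let $n=\min(n_a,n_b)$. On each stream $i\le n$, the noise intensity dominates both candidates. Lemma 3(iii) with $R=1$ and (15) give
$$\mathbb E\,e^{\psi_i(a,b)/8}\le\exp\Big(\tfrac18\Big[11\eta^2-\tfrac1{150}h^2(p_a,p_b)\Big]\Big).$$
Multiply over the independent streams, apply Markov's inequality at level $e^{-D}$, and take a union bound over $b$. Since $8D/n\le\operatorname{pen}(a)+\operatorname{pen}(b)$, with probability at least $1-\delta$ we have
$$\Psi(a,b)\le11\eta^2-\tfrac1{150}h^2(p_a,p_b)+\operatorname{pen}(a)+\operatorname{pen}(b)\quad\text{for all }b.$$

On this event, antisymmetry gives $\widehat J(a)\ge-11\eta^2-2\operatorname{pen}(a)$. Using $a$ as the rival of $\hat a$ gives
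$$\widehat J(\hat a)\le11\eta^2-\tfrac1{150}h^2(p_a,p_{\hat a})+2\operatorname{pen}(a).$$
Because $\widehat J(\hat a)\ge\widehat J(a)$, we conclude that
$$h^2(p_a,p_{\hat a})\le3300\,\eta^2+4800\,D/n_a.$$
The triangle inequality proves (7).

For (8), the case $n=0$ is trivial, since then $r/(MN)>1$. Otherwise $1/n\le2(1+r/M)/N$. The penalties in (6) cancel, so the estimate does not depend on $\delta$, and (7) holds for every $\delta$. Squaring, integrating the tail bound and applying Lemma 2 gives (8).

For (9), fix $r$ and put $n=\lfloor N\min(1,M/(rH_N))\rfloor$. The case $n=0$ is again trivial. Otherwise $1/n\le2(1+rH_N/M)/N$ and $m_n\ge r$, so $\tau_{m_n}\le\tau_r$. Apply (7) and Lemma 2. The event in (7) does not depend on $r$, so we may take the infimum. ∎

### B.4 Minimax Proof Details

*Proof of Theorem 3.* The upper bound follows from (8) and $h\le1$.

For the lower bound we use Poisson processes with rates that are constant in time. For these, $h^2=1-e^{-B}$. We also use Fano's inequality in the following form. If an index is uniform on $S$ values and all pairwise KL divergences are at most $Q$, then any guess of the index errs with probability at least $1-(Q+\log2)/\log S$.

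**A random problem.** Fix $\kappa>0$, $\alpha\in(0,1]$ and $\beta\in(0,1/2]$. All limits below are as $K\to\infty$, with the other parameters fixed.

Draw $\theta^*$ uniformly from $\Theta=\{1,\dots,S\}$. Make each type *active* independently with probability $\alpha$. For each active type, draw independent signs $s_{\theta k}\in\{\pm1\}$, with mean $\beta$ if $\theta=\theta^*$ and mean 0 otherwise. Set
$$\lambda^\theta_k=\frac{\kappa}{2\alpha K}\cdot\frac1{1+\beta s_{\theta k}}\le\frac{\kappa}{\alpha K} \tag{17}$$
on active types, and $\lambda^\theta_k=0$ on the others. Let $p^*=p_{\theta^*}$. The bias of the true signs is chosen to cancel the tendency of events to fall on types with higher rates.

We claim that if
$$\alpha\beta^2MN\Lambda\le\tfrac15\log S, \tag{18}$$
then every procedure with budget $M$ has average risk at least
$$\tfrac1{16}\big(1-e^{-\kappa\beta^2/8}\big)-o(1). \tag{19}$$

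**The procedure often names a wrong model.** A probe at type $k$ reveals only the vector $v_k=(\lambda_k^\theta)_\theta$. Let $I_k$ be the number of events of type $k$ in the $N$ streams. We reveal $v_k$ for free whenever $I_k\ge1$. We may assume that no revealed type is probed again, so there are at most $K$ further probes.

Given $\theta^*$, the pairs $(v_k,I_k)$ are i.i.d. The joint law of a type's count and activity does not depend on $\theta^*$. Given the counts, the event times and their assignment to streams carry no further information.

Put $u=N\kappa/(2\alpha K)$. Given that type $k$ is active and $I_k=j$, its signs are independent and uniform, except for $s_{\theta^*k}$. That sign has probabilities proportional to $(1+\beta s)^{1-j}e^{-u/(1+\beta s)}$. Its log-odds are therefore
$$w_j=(1-j)\log\frac{1+\beta}{1-\beta}+\frac{2\beta u}{1-\beta^2}.$$
For two different values of $\theta^*$, the KL divergence between these conditional laws of $v_k$ is
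$$\tfrac12w_j\tanh(w_j/2)\le w_j^2/4.$$

We have $w_1=O(u)$ and $w_j=O(j)$ for $j\ge2$. Each $I_k$ is a mixture of Poisson variables with means at most $2u$. Hence all the free vectors together contribute a KL divergence of $O(Ku^2)=o(1)$.

A type with $I_k=0$ is active with probability at most $\alpha$, so each further probe contributes at most $\alpha w_0^2/4$. For $\beta\le1/2$, convexity gives $\log\frac{1+\beta}{1-\beta}\le2\beta\log3$. Thus $w_0^2/4\le\frac54\beta^2$ for large $K$.

By the chain rule, the KL divergence between the laws of the whole transcript is at most
$$\tfrac54\alpha\beta^2MN\Lambda+o(1)\le\tfrac14\log S+o(1).$$
Since $S\ge4$, the named model $\hat\theta$ differs from $\theta^*$ with probability at least $1/4-o(1)$.

**A wrong name forces a large error.** Condition on $\theta^*$, the activities, the signs of all other models, the data, the procedure's randomness and the revealed vectors. On $\{\hat\theta\ne\theta^*\}$, these determine the output $\hat p$.

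The true signs at unrevealed active types are still i.i.d. with log-odds $w_0$. Resample them independently to get a second law $p^{**}$. Then $p^*$ and $p^{**}$ have the same conditional distribution. Since $h^2(p^*,p^{**})\le2h^2(p^*,\hat p)+2h^2(p^{**},\hat p)$,
$$\mathbb E\,h^2(p^*,\hat p)\ge\tfrac14\,\mathbb E\big[h^2(p^*,p^{**})\,\mathbf 1\{\hat\theta\ne\theta^*\}\big]. \tag{20}$$

The expected number of revealed types is bounded in $K$. So $\alpha K(1+o_P(1))$ signs are resampled, and each changes with probability tending to $(1-\beta^2)/2$. The quantity $B$ for the pair $(p^*,p^{**})$ therefore converges in probability to
$$\tfrac\kappa8\big(\sqrt{1+\beta}-\sqrt{1-\beta}\big)^2\ge\kappa\beta^2/8 .$$
Together with (20), this proves (19).

We now obtain the four terms of $\Delta$.

**The budget term.** Take $\kappa=\Lambda$, $\alpha=1/r$ and $\beta^2=\min\{\frac14,\frac{r\log S}{5MN\Lambda}\}$. By (17) all models are $r$-covered, so $\varepsilon=\tau_r=0$. Condition (18) holds. Since $\Lambda\ge1$, (19) gives
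$$\mathcal R\ge c\min\{1,\ r\log S/(MN)\}.$$

**The coverage term.** If $\tau_0>0$, take $\kappa=\tau_0^2$, $\beta=1/2$, and $\alpha$ small enough for (18). Then $\varepsilon=0$. Comparison with the zero intensity gives $\tau_r^2\le\frac12\sum_k\lambda_k^{\theta^*}$, and this bound converges in probability to $\tau_0^2/4$. The problems that violate $\tau_r\le\tau_0$ thus contribute $o(1)$ to the average risk. By (19), $\mathcal R\ge c\tau_0^2$.

**The misspecification term.** If $\varepsilon_0>0$, draw $p^*$ with $\kappa=\Lambda$, $\alpha=1$ and $\beta^2=\min\{\frac14,\varepsilon_0^2/\Lambda\}$. Then replace every model by the constant intensity $\Lambda/(2K)$.

The truth is covered, so $\tau_r=0$. Since $|(1\pm\beta)^{-1/2}-1|\le\beta$, we have $\varepsilon^2\le\Lambda\beta^2/4\le\varepsilon_0^2$. The models now reveal nothing about the signs, so (20) holds without the indicator. This gives $\mathcal R\ge c\varepsilon_0^2$.

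**The sampling term.** Take $\kappa=\Lambda$, $\alpha=1$ and $\beta^2=\min\{\frac14,\frac{\log S}{22N\Lambda}\}$. This time, *fix* the signs in (17) so that any two models differ on at least $K/3$ types. Uniform random signs have this property with probability tending to one. Tell the procedure the whole family, and draw $\theta^*$ uniformly. Again $\varepsilon=\tau_r=0$.

Any two models have $B\ge\Lambda\beta^2/12$. The KL divergence between their $N$-stream laws is at most
$$N\sum_k\frac{(\lambda_k^\theta-\lambda_k^{\theta'})^2}{\lambda_k^{\theta'}}\le\tfrac{16}3N\Lambda\beta^2\le\tfrac14\log S.$$
By Fano's inequality, the model nearest to $\hat p$ is wrong with probability at least $1/4$. In that case $h(p^*,\hat p)$ is at least half the smallest distance between models. Hence
$$\mathcal R\ge\tfrac1{16}\big(1-e^{-\Lambda\beta^2/12}\big)\ge c\min\{1,\ \log S/N\}.$$

The largest of the four lower bounds is at least a universal constant times $\Delta$. ∎

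### B.5 Efficiency Proof Details

Here every stream has noise ratio $M>0$, and there is no clipping or penalty. Put
$$\Psi_N(\theta,\theta')=\frac1N\sum_{i=1}^N\psi_i(\theta,\theta'),\qquad J^N_{\rm PW}(\theta)=\inf_{\theta'}\Psi_N(\theta',\theta).$$

**Assumption 2 (Regularity).** *The set $\Theta\subset\mathbb R^d$ is compact. Exactly one $\theta^*$ has $p_{\theta^*}=p^*$, and it is an interior point. Almost surely, $L$ is finite and continuous on $\Theta$, and twice continuously differentiable on a fixed ball $U_0$ around $\theta^*$. The variable $\sup_{U_0}(\|\nabla L\|^3+\|\nabla^2L\|)$ is integrable, and $\mathbf I_M=-\mathbb E_*\nabla^2L(\theta^*)$ is positive definite.*

**Theorem 4 (Efficiency).** *Under Assumptions 1 and 2, let $\tilde\theta$ be a maximizer of the empirical NCE objective that converges in probability to $\theta^*$. With probability tending to one, $\tilde\theta$ is the unique maximizer of $J^N_{\rm PW}$.*

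The two estimates therefore have the same limit law. In particular, wherever the efficiency theorem of Mei et al. (2020) also applies, its asymptotic covariance $\mathbf I_M^{-1}$ carries over.

*Proof.* By dominated convergence and the uniform law of large numbers, there are constants $c_1,c_2>0$ and an open ball $U\subset U_0$ around $\theta^*$ such that, with probability tending to one,
$$\frac1N\sum_i\nabla^2L_i\preceq-c_1\mathrm{Id}\ \text{ on }U,\qquad\frac1N\sum_i\sup_{U_0}\|\nabla L_i\|^3\le c_2.$$
Shrink $U$ until its diameter is below $24c_1/c_2$. With probability tending to one, $\tilde\theta\in U$, and then $\sum_i\nabla L_i(\tilde\theta)=0$.

Since $\tanh z\le z+|z|^3/3$, Taylor's theorem gives, for all $\theta\in U\setminus\{\tilde\theta\}$,
$$\Psi_N(\tilde\theta,\theta)\le-\frac{c_1}8\|\theta-\tilde\theta\|^2+\frac{c_2}{192}\|\theta-\tilde\theta\|^3<0 .$$

On the compact set $\Theta\setminus U$, the function $\theta\mapsto\mathbb E_*\psi(\theta^*,\theta)$ is continuous, and it is strictly negative by Lemma 3. The vote is bounded and almost surely continuous on $\Theta^2$, so $\Psi_N$ converges uniformly to its continuous mean. As $\tilde\theta\to\theta^*$, we also have $\Psi_N(\tilde\theta,\theta)<0$ throughout $\Theta\setminus U$, with probability tending to one.

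On the intersection of these events, antisymmetry gives $J^N_{\rm PW}(\tilde\theta)=0$, while every other $\theta$ has $J^N_{\rm PW}(\theta)\le\Psi_N(\tilde\theta,\theta)<0$. ∎
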